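\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[indent]{parskip}

\DeclareMathOperator{\diff}{diff}
\DeclareMathOperator{\df}{def}
\newcommand{\nm}{\overline{m}}
\newcommand{\nd}{\overline{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{How Many Cardinalities Can a Lagrangian Relaxation of the
Sparsest $k$-Subgraph Problem Reach?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask for how many values of $k$ the Lagrangian relaxation of
the sparsest $k$-subgraph problem is guaranteed to have no duality gap. We prove
that every graph on $n$ vertices has at least
$(\frac12-o(1))\ln^2 n/\ln\ln n$ such values, and that this is best possible,
including the constant $\frac12$. For the augmented Lagrangian relaxation with a
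fixed quadratic penalty $\mu>0$, the answer is $(1+o(1))\ln^2 n/\ln(1+1/\mu)$.
Both results are cases of one formula, which also covers every bound $r\ge2$ on
the stability number. We deduce sharp results for the densest $k$-subgraph
problem and for linear penalties in QUBO problems with positive couplings.
\end{abstract}

{\small\noindent\textbf{Math. Subj. Class. (2020):} 90C27, 05C35}

\section{Introduction}

\subsection{Motivation and related work}

Let $G$ be a graph on $n$ vertices with adjacency matrix $A$. The sparsest
$k$-subgraph problem (SkS) asks for the least number $m_k$ of edges induced by
$k$ vertices of $G$. A solver for Quadratic Unconstrained Binary Optimization
(QUBO), such as a quantum annealer, can be applied once the cardinality
constraint has been moved into the objective. For this purpose, Bihani,
Ku\v{z}el, Povh and Pucher~\cite{BKPP} study the augmented Lagrangian relaxation
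\begin{equation}\label{AL}\tag{SkS-AL}
\min\Big\{\tfrac12x^TAx+\lambda(k-e^Tx)+\tfrac{\mu}{2}(e^Tx-k)^2
\;\Big|\; x\in\{0,1\}^n\Big\},
\end{equation}
where $e$ is the all-ones vector. The multiplier $\lambda$ changes only the
linear coefficients, while the penalty $\mu$ is added to every coupling. One
therefore wants to keep $\mu$ small and search over $\lambda$. The Lagrangian
relaxation, $\mu=0$, is particularly attractive because it creates no new
couplings.

Such a search may skip the desired cardinality. We call $k\in\{1,\dots,n\}$
\emph{$\mu$-attainable} if, for some $\lambda$, at least one optimal solution
of~\eqref{AL} has cardinality $k$. Equivalently, there is no duality gap at $k$.
We call $k$ \emph{$\mu$-exact} if, for some $\lambda$, all optimal solutions
have cardinality $k$, and hence are sparsest $k$-subgraphs.

That multipliers reach only the points on a convex hull is
classical~\cite{Everett}. For SkS with $\mu=0$, this criterion
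is~\cite[Theorem~12]{BKPP}. All cardinalities are $0$-attainable precisely when
the sequence $\diff_k=m_k-m_{k-1}$ is nondecreasing, a property which Caskurlu
and Subramani~\cite{CS} had studied for partial vertex cover under the name
marginally nonincreasing coverage. A penalty that grows with $k$ always
suffices: $k$ is $\mu$-exact for $\mu=k$ by~\cite[Lemma~20]{BKPP}. Ku\v{z}el,
Koniorczyk and Povh~\cite{KKP} recently extended the criterion to general
quadratic objectives. They also bounded the least sufficient penalty for a given
$k$ from both sides in terms of the optimal values, and gave computable
sufficient parameters for SkS. Mirkarimi et al.~\cite{MSHWC,MHWC} studied linear
penalties experimentally. They found instances in which the desired cardinality
cannot be reached, and proposed the rule of thumb that problems with nonnegative
couplings are good candidates for the method.

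These works concern a prescribed $k$, or the case in which every $k$ can be
reached. We ask what is guaranteed for an arbitrary graph: \emph{how few
cardinalities can a search over $\lambda$ reach?} The values up to the stability
number $\alpha(G)$ and the value $n$ are attainable for trivial reasons, but it
is not evident that the total must grow with $n$. We are not aware of earlier
work on this question.

\subsection{Our contribution and outline}

We answer the question asymptotically for all bounded penalties.
\begin{itemize}
\item For $\mu=0$, the least number of attainable cardinalities in a graph on
$n$ vertices is $(\frac12+o(1))\ln^2n/\ln\ln n$.
\item For fixed $\mu>0$, it is $(1+o(1))\ln^2n/\ln(1+1/\mu)$. In the worst case,
a constant quadratic penalty thus gains only a factor of order $\ln\ln n$.
\item More generally, among graphs with $\alpha(G)\le r$, where $r\ge2$, it is
$(1+o(1))\ln^2n/\Lambda$, where
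\begin{equation}\label{Lambda}
\Lambda=\ln\frac{1+\mu}{\mu+1/R},\qquad R=\min\{r,\ln^2n\}.
\end{equation}
\item If all couplings of a QUBO objective with zero diagonal lie in a fixed
interval $[w_1,w_2]\subset(0,\infty)$, then a linear penalty can enforce at
least $(1-o(1))\ln^2n/\ln(w_2/w_1)$ cardinalities, and this is sharp.
\end{itemize}
Section~\ref{sec:prelim} collects optimality conditions. Section~\ref{sec:lower}
proves an explicit lower bound, valid for all $n$ and $\mu$.
Section~\ref{sec:upper}, which is the main part of the work, constructs graphs
that meet it. The results above are assembled in Section~\ref{sec:main}.

\subsection{Terminology and notation}

All graphs $G=(V,E)$ are simple, and $\overline G$ is the complement of $G$. For
$S\subseteq V$, we write $m(S)$ for the number of edges inside $S$, and $d_S(v)$
for the number of neighbors of $v$ in $S$. For disjoint sets $X,Y$, the number
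of edges between them is $m(X,Y)$. The same quantities in $\overline G$ are
$\nm(S)$, $\nd_S(v)$ and $\nm(X,Y)$. We put $m_0=0$, $z_+=\max\{z,0\}$ and
$M=1+\mu$, and we always assume $\mu\ge0$.

\section{Attainable cardinalities and supported sets}\label{sec:prelim}

Define $F_k=m_k+\mu\binom k2$ and
\[
f(S)=m(S)+\tfrac12|S|+\tfrac\mu2|S|^2=\tfrac M2|S|^2-\nm(S).
\]
A set $S$ is \emph{supported}, with multiplier $\lambda$, if it minimizes
$f(T)-\lambda|T|$ over all $T\subseteq V$. The \emph{hull} is the lower boundary
of the convex hull of the points $(k,F_k)$, $0\le k\le n$. The first lemma is
the standard criterion mentioned above.

\begin{lem}\label{lem:hull}
A cardinality $k$ is $\mu$-attainable if and only if there is a supported set of
size $k$. It is $\mu$-exact if and only if $(k,F_k)$ is a vertex of the hull.
\end{lem}

\begin{proof}
At the incidence vector of $S$, the objective of~\eqref{AL} equals
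\[
m(S)+\mu\tbinom{|S|}2-(\lambda+\mu k-\tfrac\mu2)|S|
=f(S)-(\lambda+\mu k+\tfrac12)|S|
\]
up to an additive constant. As $\lambda$ runs through $\mathbb R$, so do the
coefficients of $|S|$.
\end{proof}

\begin{lem}\label{lem:opt}
Let $S$ be supported with multiplier $\lambda$. Put $k=|S|$ and
$\theta=Mk-\lambda$. Then,
\begin{itemize}
\item[(i)] $\nm(T)-\nm(S)\le\theta h+\frac M2h^2$ for all $T\subseteq V$, where
$h=|T|-k$;
\item[(ii)] $\nd_S(v)\ge\theta-\frac M2$ for $v\in S$;
\item[(iii)] $\nd_S(v)\le\theta+\frac M2$, or equivalently
$\lambda\le d_S(v)+\mu k+\frac M2$, for $v\notin S$.
\end{itemize}
\end{lem}

\begin{proof}
Item (i) is a rearrangement of $f(T)-f(S)\ge\lambda h$. For (ii) and (iii), take
$T=S\setminus\{v\}$ and $T=S\cup\{v\}$.
\end{proof}

\section{A lower bound for every graph}\label{sec:lower}

The idea is that skipping cardinalities has a price. A jump by a factor $1+u$
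raises the density $F_k/k^2$ by a factor of at least $1+u^2$, and the density
has only a limited range. We start from the usual averaging over deleted
vertices; compare the degree condition in~\cite[Proposition~9]{BKPP}.

\begin{lem}\label{lem:jump}
Let $a<b$ be the abscissas of consecutive vertices of the hull, and suppose that
$F_b>0$. Then $b\le2a$ and
\[
\frac{F_a}{a^2}\le\Big(1-\Big(\frac ba-1\Big)^2\Big)\frac{F_b}{b^2}.
\]
\end{lem}

\begin{proof}
Deleting a vertex of largest degree from a sparsest $b$-subgraph gives
$m_{b-1}\le(1-2/b)m_b$. Since $\binom{b-1}2=(1-2/b)\binom b2$, we get
$F_b-F_{b-1}\ge2F_b/b$. The point $(b-1,F_{b-1})$ is on or above the hull, so
the slope of the hull between $a$ and $b$ is at least $2F_b/b$. Hence
\[
0\le F_a\le F_b-\frac{2F_b}b(b-a)=\frac{2a-b}{b}\,F_b .
\]
Both claims follow, because $(2a-b)b=a^2-(b-a)^2$.
\end{proof}

\begin{thm}\label{thm:lower}
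Let $G$ be a graph on $n$ vertices with stability number $\alpha$, and let $t$
be an integer with $\alpha<t\le n/2$. Then the number of $\mu$-exact
cardinalities greater than $t$ is at least
\[
\ln^2\frac n{2t}\Big/
\Big(\ln\frac{1+\mu}{\mu+1/\alpha}+\ln\frac t{t-\alpha}\Big).
\]
\end{thm}

\begin{proof}
Let $k_0<k_1<\dots<k_N=n$ be the abscissas of the vertices of the hull that are
at least $t$. All $F_{k_i}$ are positive, as $t>\alpha$. Lemma~\ref{lem:jump},
applied to $k_0$ and its predecessor, gives $k_0<2t\le n$. Since
$-\ln(1-u^2)\ge u^2\ge\ln^2(1+u)$ for $0\le u<1$, the same lemma and the
Cauchy--Schwarz inequality yield
\begin{equation}\label{CS}
\ln\frac{F_n/n^2}{F_{k_0}/k_0^2}\ \ge\ \sum_{i=1}^N\ln^2\frac{k_i}{k_{i-1}}
\ \ge\ \frac1N\ln^2\frac n{2t}.
\end{equation}
Clearly, $2F_n/n^2\le1+\mu$. By Tur\'an's theorem,
$m_k\ge k(k-\alpha)/(2\alpha)$ for all $k$. Therefore,
\[
\frac{2F_{k_0}}{k_0^2}\ge\frac1\alpha-\frac1t+\mu\Big(1-\frac1t\Big)
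\ge\Big(\mu+\frac1\alpha\Big)\Big(1-\frac\alpha t\Big).
\]
Substituting both estimates into~\eqref{CS} gives the bound on $N$.
\end{proof}

\section{Graphs with few attainable cardinalities}\label{sec:upper}

To make~\eqref{CS} nearly tight, we use a \emph{chain} of random-like blocks,
joined to each other, in which the order grows by a factor $1+\eps$ and the
density by slightly more than $1+\eps^2$ at each step. As $\lambda$ increases,
the optimum jumps from one whole block to the next. The chain gives no control
over cardinalities beyond its largest block, and these are the great majority.
We handle them with a second family of blocks, the \emph{reservoir}, which
forces large supported sets to be unions of blocks. To keep the number of these
unions small, we hide all but boundedly many chain blocks inside one reservoir
block.

Throughout this section, $\mu_0$ is fixed, $0\le\mu\le\mu_0$, and $r\ge2$ is an
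integer. The quantity $\Lambda$ from~\eqref{Lambda} satisfies
\begin{equation}\label{Lrange}
0<\ln\frac{1+\mu_0}{\mu_0+1/2}\le\Lambda\le2\ln\ln n .
\end{equation}
We choose positive constants $\delta,\gamma,1/L,\tau$ in this order, each
sufficiently small in terms of $\mu_0$ and the preceding ones, such that $L$ and
$K=1/\gamma$ are integers. We then let $n\to\infty$. All asymptotic estimates
are uniform in $\mu$, in $r$, and in the blocks and sets considered.

\subsection{Random blocks}

We use the following Chernoff bounds; see, for instance,~\cite[Chapter~2]{JLR}.
If $Z$ is a sum of independent indicator variables with $\mathbb EZ\le\nu$, then
for $0<\beta\le1$ and $t>0$,
\begin{gather*}
\Pr(Z\ge(1+\beta)\nu)\le\exp(-\beta^2\nu/3),\qquad
\Pr(Z\le\mathbb EZ-t)\le\exp(-t^2/(2\nu)),\\
\Pr(Z\ge2\nu+t)\le\exp(-t).
\end{gather*}
The last one follows from $\mathbb E\exp(Z)\le\exp(2\nu)$.

Let $0<\rho<1$ and $c=\lceil1/\rho\rceil$, and let $s$ be a multiple of $c$.
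Take $c$ disjoint cliques of order $s/c$, and join each remaining pair of
vertices independently with probability $p=(c\rho-1)/(c-1)$. Denote the vertex
set by $U$. We have $p+(1-p)/c=\rho$ and $p\le\rho/(c-1)\le2\rho^2$.

\begin{lem}\label{lem:block}
Suppose that $\rho s\ge\ln^{12}s$. With probability tending to $1$ as
$s\to\infty$, uniformly in $\rho$, the following hold for all $v\in U$ and all
nonempty $X\subseteq U$:
\begin{itemize}
\item[(B1)] $|d_U(v)+1-\rho s|\le\rho s\ln^{-5}s$;
\item[(B2)] $m(X,U\setminus X)\le(1+\ln^{-5}s)\,\rho\,|X|\,|U\setminus X|$;
\item[(B3)] $2m(X)+|X|\ge\big(1-4\sqrt{(\ln s)/|X|}\big)\rho|X|^2$.
\end{itemize}
\end{lem}

\begin{proof}
The mean of $d_U(v)+1$ is $\rho s$, so (B1) fails at $v$ with probability at
most $2\exp(-\frac13\ln^2s)$.

Let $X$ have $a$ vertices, of which $a_i$ lie in the $i$-th clique, so that
$\sum a_i^2\ge a^2/c$. For (B2) we may assume $a\le s/2$. The mean of
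$m(X,U\setminus X)$ is
\[
pa(s-a)+(1-p)\sum_i a_i(s/c-a_i)\le\rho a(s-a).
\]
Thus (B2) fails at $X$ with probability at most $\exp(-\frac16a\ln^2s)$.

The mean of $2m(X)+a$ is $pa^2+(1-p)\sum a_i^2\ge\rho a^2$. The number of random
edges in $X$ has mean at most $\rho^2a^2$, so it falls short of its mean by
$2\rho a\sqrt{a\ln s}$ with probability at most $s^{-2a}$. There are at most
$s^a$ sets of size $a$, and a union bound completes the proof.
\end{proof}

A \emph{block} of density $\rho$ is an outcome that satisfies (B1)--(B3). We
identify it with its vertex set $U$ and put
\[
q_U=1-\rho,\qquad g_U=\mu+\rho=M-q_U .
\]
Thus $\nm(U)$ is close to $q_U|U|^2/2$, and $f(U)$ is close to $g_U|U|^2/2$. A
block of \emph{nominal order} $s\in\mathbb R$ has $c\lfloor s/c\rfloor$
vertices.

\subsection{The construction}

Put
\[
k_*=\frac{\ln^2n}{(\ln\ln n)^2},\qquad
r_*=\min\Big\{r,\Big\lfloor\frac{\ln^2n}{(\ln\ln n)^{15}}\Big\rfloor\Big\},\qquad
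\eps=(1-\sqrt\delta)\frac{\Lambda}{\ln n}.
\]
Then
\begin{equation}\label{rstar}
\frac s{r_*}\ge\ln^{12}s\quad\text{for } s\ge\frac{k_*}4,\qquad\text{and}\qquad
\ln\frac M{\mu+1/r_*}=(1-o(1))\Lambda .
\end{equation}
The second statement is trivial if $r_*=r$. If $r_*<r$ and $\mu\ge1/\ln n$, the
logarithm is $\Lambda-o(1)$. If $r_*<r$ and $\mu<1/\ln n$, it is
$\Lambda-O(\ln\ln\ln n)$, while $\Lambda\ge\ln\ln n-1$.

The constants $\pi_j=(1+\gamma/2)\prod_{i=1}^j(1+\gamma i^{-2/3})^{-1}$ have a
finite sum. Fix $j_0$ with $\sum_{j>j_0}\pi_j\le\tau^2$, and define the scale
$\sigma=\Theta(n)$ by
\begin{equation}\label{sigma}
n=\sigma\Big(\sum_{j=1}^{j_0}\pi_j+\frac1\tau\sum_{\ell=L}^{KL}\frac\ell L\Big).
\end{equation}

\paragraph{The chain.}
Start with $s_0=(1+\gamma/2)\sigma$ and $g_0=M-\delta$. For $j=1,2,\dots$, let
\begin{gather*}
\eps_j=\max\{\eps,\ \gamma j^{-2/3},\ \ln^{-2}s_{j-1}\},\\
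s_j=\frac{s_{j-1}}{1+\eps_j},\qquad
g_j=\big(1-(1+\delta)\eps_j^2\big)g_{j-1},
\end{gather*}
and stop at the first index $J$ with $s_J\le k_*$. For large $n$, we have
$\eps_j\le\eps_1=\gamma$ and $\eps_j\le1.1\,\eps_{j-1}$. Moreover,
$s_j\le\pi_j\sigma$, with equality for $j\le j_0$. From
$\eps_j\le(1+\gamma)\ln(s_{j-1}/s_j)$ we obtain
$\sum_j\eps_j\le(1+\gamma)\ln n$, and hence
\begin{equation}\label{J}
J\le\frac{1+\gamma}{1-\sqrt\delta}\cdot\frac{\ln^2n}\Lambda .
\end{equation}
Also, $\eps_j^2\le\eps\eps_j+\gamma^2j^{-4/3}+\eps_j\ln^{-2}s_{j-1}$, so
\[
\sum_{j=1}^J\eps_j^2\le(1+\gamma)\eps\ln n+4\gamma^2
+(1+\gamma)\int_{\ln s_J}^\infty\frac{dz}{z^2}.
\]
The integral is $o(1)$. By~\eqref{Lrange} and the choice of the constants,
\[
\ln\frac M{g_J}\le2\delta+(1+2\delta)\sum_j\eps_j^2
\le\big(1-\tfrac12\sqrt\delta\big)\Lambda .
\]
By~\eqref{rstar}, it follows that $g_j-\mu\ge1/r_*$ for all $j$. Hence, for
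$1\le j\le J$, Lemma~\ref{lem:block} provides a block $U_j$ of density $g_j-\mu$
and nominal order $s_j$, built on at most $r_*$ cliques.

Put $b_j=|U_j|$, $b_0=s_0$ and $q_j=M-g_j$. By~\eqref{rstar}, rounding changes
$s_j$ by a relative amount of at most $\ln^{-12}s_j$. Together with the
recursion, this gives
\begin{equation}\label{slow}
\frac{b_{j-1}}{b_j}=1+\eps_j+o(\eps_j^2),\qquad
0\le q_j-q_i\le2M\gamma\ln\frac{s_i}{s_j}\quad(i\le j).
\end{equation}
As $q_0=\delta$ and $2M\gamma\le\delta/10$, we have
$q_j\le\delta(s_0/s_j)^{1/10}$. Therefore,
\begin{equation}\label{chaindeg}
q_js_j\le\delta s_0(1+\gamma)^{-9/10}\le\delta\sigma\qquad(1\le j\le J).
\end{equation}
We call $U_j$ \emph{outer} if $j\le j_0$, and \emph{inner} otherwise. The inner
blocks have at most $\tau^2\sigma$ vertices in total.

\paragraph{The reservoir.}
Let $\sigma_i=(1-\tau)^i\sigma$. For each $i\ge0$ with $\sigma_i\ge\ln n$,
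\emph{level} $i$ consists of blocks $C_{i,\ell}$, $L\le\ell\le KL$, of nominal
order $\ell\sigma_i/L$ and density $1-\delta L/\ell$. These blocks are built on
two cliques. Their orders differ, but in the complement all their vertices have
degree $(1+o(1))\delta\sigma_i$.

\paragraph{The host.}
The block $H=C_{0,KL}$ is the \emph{host}, and all other blocks are
\emph{proper}. Let $H_1,H_2$ be the two cliques of the host. Before sampling
$H$, we place the vertex sets of the inner blocks disjointly inside it, with the
first clique of each inner block in $H_1$ and its other cliques in $H_2$. Each
pair between $H_1$ and $H_2$ is then sampled as a non-edge with probability
$2\delta\gamma$. We call these non-edges \emph{host pairs}. By the third
Chernoff bound and a union bound, we may require, in addition to (B1)--(B3),
that
\begin{itemize}
\item[(H1)] at most $4\delta\gamma|X||Y|+3(|X|+|Y|)\ln n$ host pairs lie between
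any two disjoint sets $X$ and $Y$;
\item[(H2)] at most $4\delta\gamma b_j+3\ln n$ host pairs join any one vertex to
an inner block $U_j$.
\end{itemize}
Afterwards, we overwrite the pairs inside each inner block, so that it induces
the graph chosen for $U_j$.

\paragraph{The graph.}
Let $G$ be the complete join of the modified host, the other reservoir blocks,
the outer chain blocks, and as many single vertices as are needed to reach order
$n$. By~\eqref{sigma}, the number of these single vertices is nonnegative and
$O(\ln n)$, since they only replace the omitted levels and the rounding losses.

The proper blocks are disjoint induced subgraphs of $G$. Every non-edge of $G$
lies inside a proper block or is a host pair. Give color $a$ to the $a$-th
clique of each proper block, color $2$ to the rest of $H_2$, and color $1$ to
all remaining vertices. Each color class is a clique, so $\alpha(G)\le r$.

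\subsection{Small supported sets}

\begin{lem}\label{lem:small}
Every supported set $S$ of $G$ with $k_*\le|S|<s_0$ is a proper block.
\end{lem}

\begin{proof}
In this proof, the constants in $O(\cdot)$ depend only on $\mu_0$ and $\delta$.
Let $k,\lambda,\theta$ be as in Lemma~\ref{lem:opt}. Choose $j\ge1$ with
$b_j\le k<b_{j-1}$, and put $q=q_{j-1}\ge\delta$. Since $k\ge k_*$ and
$\eps_j\ge(1-o(1))\ln^{-2}k$,
\begin{equation}\label{errors}
\ln^{-5}k,\quad\sqrt{(\ln n)/k}\quad\text{and}\quad r_*/k
\quad\text{are all } o(\eps_j^2).
\end{equation}
Let $U$ be a proper block for which $X=S\cap U$ is largest, and put
$Y=S\setminus U$.

\emph{Step 1: $\theta\ge\delta k/3$ and $|Y|=O(\gamma k)$.}
Let $X'$ be the intersection of $S$ with any proper block $U'$. If
$|X'|<\delta k/2$, then $2\nm(X')\le|X'|\delta k/2$. Otherwise,
$q_{U'}\le q+O(\gamma)$; this follows from~\eqref{slow} for chain blocks, and
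from $q_{U'}\le\delta$ for reservoir blocks. In that case (B3) gives
$2\nm(X')\le(q+O(\gamma))|X'|^2$. By (H1), applied to $S\cap H_1$ and
$S\cap H_2$, the set $S$ contains $O(\gamma k^2)$ host pairs. Summing up,
\begin{equation}\label{coarse}
2\nm(S)\le k\max\{\delta k/2,\ q|X|\}+O(\gamma k^2)\le qk^2+O(\gamma k^2).
\end{equation}

Put $t=(1+\sqrt\gamma)k$. We claim that there is a proper block $T$ with
\[
|T|=t+O(\gamma k),\qquad 2\nm(T)\ge(q-O(\gamma))\,k\,|T| .
\]
If $t\le b_1$, take the smallest chain block of order at least $t$, and
use~\eqref{slow} and (B1). If $t>b_1$, take the smallest block of level $0$ of
order at least $t$. In this case $s_0/2\le k<s_0$, so $q=\delta+O(\gamma)$
by~\eqref{slow}. The order of $T$ is as claimed because
$\sigma/(1+\gamma)<t<2\sigma$ and $1/L\le\gamma$. Finally,
$2\nm(T)/|T|=(1+o(1))\delta\sigma\ge(\delta-O(\gamma))k$.

Apply Lemma~\ref{lem:opt}(i) to $T$, with $h=\sqrt\gamma k+O(\gamma k)$.
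By~\eqref{coarse}, we get $\theta h\ge qkh/2-O(\gamma k^2)$, and so
\[
\theta\ge qk/2-O(\sqrt\gamma k)\ge\delta k/3 .
\]
Now apply Lemma~\ref{lem:opt}(i) to $U_j$, for which $-2\gamma k\le h\le0$. As
$\theta\ge0$, we obtain
$2\nm(S)\ge2\nm(U_j)-Mh^2\ge qk^2-O(\gamma k^2)$. Comparison
with~\eqref{coarse} gives $|X|\ge k-O(\gamma k)$.

\emph{Step 2: $Y$ is empty.}
Suppose not. By Step~1 and Lemma~\ref{lem:opt}(ii), every $v\in Y$ satisfies
\[
\nd_X(v)\ge\theta-M/2-|Y|\ge\delta k/4 .
\]
The non-edges counted here leave $U$, so they are host pairs and $U$ is an inner
block $U_i$. From (H1) we get
$\delta k|Y|/4\le4\delta\gamma k|Y|+3k\ln n$, and hence $|Y|=O(\ln n)$. From
(H2) we get $b_i\ge2k>b_{j-1}$, and hence $1\le i\le j-2$. By (B3)
and~\eqref{errors},
\[
f(S)\ge f(X)\ge(1-o(\eps_j^2))\,g_{j-2}\,k^2/2 .
\]
On the other hand, write $k=zb_j+(1-z)b_{j-1}$ with $0\le z\le1$. Since $S$ is
supported, (B1) yields
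\[
f(S)\le zf(U_j)+(1-z)f(U_{j-1})
\le(1+o(\eps_j^2))\frac{g_{j-1}}2\Big(k^2+\frac{(b_{j-1}-b_j)^2}4\Big).
\]
By~\eqref{slow}, these two estimates imply $g_{j-2}/g_{j-1}\le1+\eps_j^2/3$. But
$g_{j-2}/g_{j-1}\ge1+\eps_{j-1}^2\ge1+\eps_j^2/2$, a contradiction.

\emph{Step 3: $S=U$.}
Suppose that $S\subsetneq U$. Then $|U|>b_j$, so $U$ is a reservoir block or a
chain block of index less than $j$. In both cases $g_U\ge g_{j-1}\ge1/r_*$. By
(B2), some $v\in U\setminus S$ has $d_S(v)\le(1+\ln^{-5}k)(g_U-\mu)k$.
Lemma~\ref{lem:opt}(iii), (B3) and~\eqref{errors} now give
\[
\lambda\le(1+o(\eps_j^2))\,g_Uk,\qquad f(S)\ge(1-o(\eps_j^2))\,g_Uk^2/2 .
\]
Since $S$ is supported and $b_j\le k<b_{j-1}$,
\begin{align*}
f(U_j)\ge f(S)-\lambda(k-b_j)
&\ge\frac{g_U}2\big(b_j^2-(k-b_j)^2-o(\eps_j^2)b_j^2\big)\\
&\ge\big(1-\eps_j^2-o(\eps_j^2)\big)\frac{g_{j-1}b_j^2}2 .
\end{align*}
However, (B1) and the definition of $g_j$ give
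\[
f(U_j)\le\big(1-(1+\delta)\eps_j^2+o(\eps_j^2)\big)\frac{g_{j-1}b_j^2}2 .
\]
This contradiction finishes the proof.
\end{proof}

\subsection{Large supported sets}

The \emph{pieces} of $G$ are the parts of the join that defines it: the
reservoir blocks (including the modified host), the outer chain blocks and the
single vertices. There are $O(\ln n)$ pieces, and no non-edge joins two of them.
Let $D_P=2\nm(P)/|P|$ be the average degree of a piece $P$ in $\overline G$.

The \emph{nominal degree} of a piece is $\delta\sigma_i$ in level $i$, is
$q_js_j$ for $U_j$, and is $0$ for a single vertex. By~\eqref{chaindeg}, it
never exceeds $\delta\sigma$. For a piece $P$ other than a single vertex, it is
at least $\delta\gamma|P|$. Overwriting changed at most $\tau^2\sigma$ pairs at
each vertex of the host. Hence, by (B1), all $\overline G$-degrees in a piece
are within a factor $1\pm\tau/10$ of its nominal degree.

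The next lemma shows that using only a part of a piece is wasteful.

\begin{lem}\label{lem:piece}
Let $P$ be a piece, $X\subseteq P$ and $u=\min\{|X|,|P\setminus X|\}$. Then
\[
\nm(X)\le\tfrac12D_P|X|-\tfrac15D_Pu .
\]
\end{lem}

\begin{proof}
The case $u=0$ is trivial. The numbers $\nd_P(v)-D_P$ sum to zero over $P$ and
have absolute value at most $\tau D_P$. Thus
$\sum_{v\in X}\nd_P(v)\le D_P|X|+\tau D_Pu$. By (B2), we have
$\nm(X,P\setminus X)\ge(q_P-o(1))u|P|/2$, except that in the host at most
$\tau^2\sigma u$ of these non-edges may have been overwritten. In every case,
$\nm(X,P\setminus X)\ge0.45D_Pu$. The claim follows from
$2\nm(X)=\sum_{v\in X}\nd_P(v)-\nm(X,P\setminus X)$.
\end{proof}

\begin{lem}\label{lem:large}
The supported sets of $G$ of size at least $s_0$ have only $O(\ln n)$ different
sizes.
\end{lem}

\begin{proof}
List the pieces by nonincreasing $D_P$, and number the vertices piece by piece
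in this order. Let $S$ be supported with $k=|S|\ge s_0$, let $\theta$ be as in
Lemma~\ref{lem:opt}, and let $D$ be the value $D_P$ of the piece that contains
vertex number $k$. The pieces with $D_P<\ln n$ have $O(\ln n)$ vertices in
total. After discarding $O(\ln n)$ values of $k$, we may therefore assume
$D\ge\ln n$.

Define the \emph{deficit} of $T\subseteq V$ by
\[
\df(T)=\tfrac12\sum_P(D_P-D)_+|P|+\tfrac12D|T|-\nm(T).
\]
By Lemma~\ref{lem:piece},
\begin{equation}\label{deficit}
\begin{split}
\df(T)\ge\sum_P\Big(&\tfrac12(D_P-D)_+|P\setminus T|+\tfrac12(D-D_P)_+|P\cap T|\\
&+\tfrac15D_P\min\{|P\cap T|,|P\setminus T|\}\Big),
\end{split}
\end{equation}
with equality if $T$ is a union of pieces.

Let $i$ be the least index with $\delta\sigma_i\le(1-\tau)D$. Since
$D\le(1+\tau/10)\delta\sigma$, we have $i\ge1$ and
$\delta\sigma_i>(1-\tau)^2D$. In particular, $\sigma_i\ge D\ge\ln n$, so level
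$i$ exists. Its pieces satisfy $(1-3\tau)D\le D_P<D$. Put
$w=\sigma_i/L\le D/(\delta L)$.

\emph{Step 1: for each choice of sign, there is a set $T$ with
$w\le\pm(|T|-k)\le5w$ and $\df(T)\le w^2$.}
Let $t=k\pm3w$, and note that $t\ge s_0-3\sigma/L\ge\sigma_i$. Let $Q$ be the
union of the longest initial segment of the list with $|Q|\le t-\sigma_i$, and
let $P'$ be the next piece. Since $|Q|<k$, all pieces in $Q$ have $D_P\ge D$.
Hence $Q$ is disjoint from level $i$.

We show that $D_{P'}\le(1+3\tau)D$. The pieces after $P'$ with $D_P>D$ occupy
positions between $t-\sigma_i$ and $k$, so they have fewer than $2\sigma_i$
vertices in total. If $D_{P'}>(1+3\tau)D$, some term $\delta\sigma_l$ of the
geometric progression of nominal degrees lies strictly between $D/(1-\tau/10)$
and $D_{P'}/(1+\tau/10)\le\delta\sigma$. Then $l<i$, and all pieces of level $l$
satisfy $D<D_P<D_{P'}$. This is impossible, as level $l$ has more than
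$2\sigma_i$ vertices.

It follows that $|P'|\le(1+4\tau)D/(\delta\gamma)\le(K+1)\sigma_i$. Thus
$\ell=\lfloor(t-|Q|)/w\rfloor$ lies between $L$ and $(K+2)L$. Put
\[
T=\begin{cases}
Q\cup C_{i,\ell}&\text{if }\ell\le KL,\\
Q\cup C_{i,2L}\cup C_{i,\ell-2L}&\text{otherwise.}
\end{cases}
\]
Then $t-w-4\le|T|\le t$, so $T$ has the required size. Only two kinds of
vertices contribute to~\eqref{deficit}: those of $T\setminus Q$, and those with
positions between $|Q|+1$ and $k$. There are at most $(K+3)\sigma_i$ of each
kind, and their pieces satisfy $|D_P-D|\le3\tau D$. Hence
\[
\df(T)\le3\tau(K+3)D\sigma_i\le3\tau(K+3)L^2w^2\le w^2 .
\]

\emph{Step 2: $S$ is a union of pieces.}
In terms of deficits, Lemma~\ref{lem:opt}(i) reads
\[
\df(S)+(D/2-\theta)h\le\df(T)+\tfrac M2h^2 .
\]
Take $T$ from Step~1, with the sign for which $(D/2-\theta)h\ge0$. This gives
$\df(S)+|\theta-D/2|\,w\le14Mw^2$. As deficits are nonnegative and $L$ is large,
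\begin{equation}\label{tight}
\df(S)\le D^2/1000,\qquad|\theta-D/2|\le D/100 .
\end{equation}
By Lemma~\ref{lem:opt}, we thus have $\nd_S(v)\ge0.48D$ for $v\in S$, and
$\nd_S(v)\le0.52D$ for $v\notin S$.

Let $P$ be a piece that meets $S$. Then $|P\cap S|\ge0.48D$. By~\eqref{tight},
the second term in~\eqref{deficit} forces $D_P\ge0.99D$, and the third term then
forces $|P\setminus S|\le0.01D$. A vertex $v\in P\setminus S$ would have
$\nd_S(v)\ge0.98D-0.01D>0.52D$. Therefore $P\subseteq S$.

\emph{Step 3: counting.}
We have just seen that $S$ contains no piece with $D_P<0.99D$. It contains every
piece with $D_P>1.01D$, since omitting one would contribute at least
$0.005D|P|\ge0.005D^2$ to~\eqref{deficit}. The number of pieces with
$0.99D\le D_P\le1.01D$ is bounded in terms of $K,L,\tau$ and $j_0$. Hence each
of the $O(\ln n)$ values of $D$ leaves only boundedly many possibilities
for $S$.
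\end{proof}

\section{The least number of attainable cardinalities}\label{sec:main}

We now combine the two bounds.

\begin{thm}\label{thm:main}
Fix $\mu_0\ge0$. Uniformly for $0\le\mu\le\mu_0$ and integers $2\le r\le n$, the
least number of $\mu$-attainable cardinalities in a graph $G$ on $n$ vertices
with $\alpha(G)\le r$ is
\[
(1+o(1))\,\frac{\ln^2n}{\Lambda},\qquad\text{where}\quad
\Lambda=\ln\frac{1+\mu}{\mu+\max\{1/r,\ \ln^{-2}n\}} .
\]
If $\mu>0$ or $r\le\ln^2n$, the same holds for $\mu$-exact cardinalities.
\end{thm}

\begin{proof}
For the upper bound, take the graph from Section~\ref{sec:upper}. It has
$J+O(\ln n)$ blocks. By Lemmas~\ref{lem:hull}, \ref{lem:small}
and~\ref{lem:large}, together with~\eqref{Lrange} and~\eqref{J}, its number of
attainable cardinalities is at most
\[
k_*+J+O(\ln n)\le\Big(\frac{1+\gamma}{1-\sqrt\delta}+o(1)\Big)
\frac{\ln^2n}\Lambda .
\]
Here $\delta$ and $\gamma$ are arbitrarily small. Exact cardinalities are
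attainable, so the bound applies to them as well.

For the lower bound, let $\alpha=\alpha(G)\le r$ and $R=\min\{r,\ln^2n\}$. If
$\alpha\le R$, then Theorem~\ref{thm:lower} with $t=\lceil\ln^3n\rceil$ gives
$(1-o(1))\ln^2n/\Lambda$ exact cardinalities. This is the only case when
$r\le\ln^2n$.

Now let $\alpha>R=\ln^2n$. Taking $\lambda=0$ in~\eqref{AL} shows that every
$k\le\alpha$ is attainable, and exact if $\mu>0$. We may therefore assume
$\alpha<\ln^2n/\Lambda$. Then $\alpha=O(\ln^2n)$ by~\eqref{Lrange}. Moreover,
$\Lambda<1$, which implies $\mu>1/2$ for large $n$. Hence
$\ln\frac{1+\mu}{\mu+1/\alpha}=\Lambda+o(1)$, and Theorem~\ref{thm:lower} with
the same $t$ again gives the claim.
\end{proof}

Taking $r=n$ answers the question from the introduction.

\begin{cor}\label{cor:all}
The least number of $\mu$-attainable cardinalities in a graph on $n$ vertices is
\[
\Big(\frac12+o(1)\Big)\frac{\ln^2n}{\ln\ln n}\quad\text{for }0\le\mu\le\ln^{-2}n,
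\qquad
(1+o(1))\frac{\ln^2n}{\ln(1+1/\mu)}\quad\text{for fixed }\mu>0 .
\]
\end{cor}

For the densest $k$-subgraph problem, we define attainability in the same way,
with $-A$ in place of $A$ in~\eqref{AL}. Here the answer has a threshold at
penalty $1$.

\begin{cor}
For the densest $k$-subgraph problem with a fixed penalty $\mu'\ge0$, the least
number of attainable cardinalities in a graph on $n$ vertices is
\[
\begin{cases}
1&\text{if }\mu'<1,\\
(\frac12+o(1))\ln^2n/\ln\ln n&\text{if }\mu'=1,\\
(1+o(1))\ln^2n/\ln\frac{\mu'}{\mu'-1}&\text{if }\mu'>1.
\end{cases}
\]
\end{cor}

\begin{proof}
We have $-m(S)=\nm(S)-\binom{|S|}2$. For $\mu'\ge1$, the relaxation is
therefore~\eqref{AL} for $\overline G$ with $\mu=\mu'-1$, up to a constant and a
shift of $\lambda$, and Corollary~\ref{cor:all} applies. For $\mu'<1$ and a
complete graph, the objective is a strictly concave function of $|S|$, so no
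$k$ with $0<k<n$ is attainable. The value $k=n$ is attainable in every graph.
\end{proof}

Finally, we determine what the rule of thumb from~\cite{MHWC} guarantees when
the couplings are of comparable size.

\begin{cor}
Fix $0<w_1<w_2$. Let $W$ range over the symmetric $n\times n$ matrices with zero
diagonal and all other entries in $[w_1,w_2]$. Count the $k$ such that, for some
$\lambda$, all minimizers of $\frac12x^TWx-\lambda e^Tx$ over $\{0,1\}^n$ have
cardinality $k$. The minimum of this count over $W$ is
$(1+o(1))\ln^2n/\ln(w_2/w_1)$.
\end{cor}

\begin{proof}
Let $F_k$ now be the minimum of $\frac12x^TWx$ over binary vectors of
cardinality $k$. The proof of Lemma~\ref{lem:jump} applies with weighted
degrees, so~\eqref{CS} holds with $t=\lceil\ln n\rceil$. Since
$w_1\binom k2\le F_k\le w_2\binom k2$, its left-hand side is at most
$\ln(w_2/w_1)+o(1)$. This proves the lower bound. For the upper bound, take a
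graph from Corollary~\ref{cor:all} with $\mu=w_1/(w_2-w_1)$, and put
$W_{uv}=(w_2-w_1)(A_{uv}+\mu)$ for $u\ne v$.
\end{proof}

\section{Conclusions}

We have determined, to first order, how many cardinalities a Lagrangian or
augmented Lagrangian relaxation of SkS with a bounded penalty must reach. The
number always tends to infinity, but it can be polylogarithmic. Its leading
constant is governed by a single obstruction, the increase in density forced by
Lemma~\ref{lem:jump}. The extremal graphs are dense and the construction needs
very large $n$, so it makes no prediction about the benchmark instances
of~\cite{BKPP,KKP}.

Two questions remain open. For $\mu\to\infty$ with $\mu=n^{o(1)}$,
Theorem~\ref{thm:lower} and the cardinalities up to $\alpha(G)$ still give
$(1-o(1))\mu\ln^2n$ exact values, but our construction is proved only for
bounded $\mu$. We do not know whether this lower bound is sharp in the whole
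range. We also do not know the answer for regular graphs, since the reservoir
makes essential use of unequal degrees.

\end{document}
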